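\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Robust Equilibrium for Stopping a Reversible Diffusion under Pseudo-Exponential Discounting}
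\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which equilibrium values of a time-inconsistent stopping problem survive when the opportunity to stop expires at a remote time, namely the lifetime of an independent, observable, reversible diffusion. We answer this for a reversible elliptic state process in any dimension, pseudo-exponential discounting, and a nonnegative, locally $C^{1,1}$ payoff subject to boundedness and integrability conditions. An explicit fourth-order energy has a least minimizer $V^\dagger$, which is the value of an equilibrium. An equilibrium value survives all such expiries if and only if it lies below $V^\dagger$. Hence one robust equilibrium dominates all other robust equilibria at every state. For all but countably many values of the discount weight, a one-dimensional Brownian signal already forces the best equilibrium value to converge to $V^\dagger$. This limit can be far below the value of the optimal equilibrium of Huang and Zhou. For every non-exponential weighted discount function whose rates have a finite second moment, including the hyperbolic one, we construct one-dimensional problems in which an arbitrarily remote expiry reduces the optimal equilibrium value by an arbitrarily large factor.
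\end{abstract}

\section{Introduction}

Strotz \cite{Strotz} asks an agent who cannot commit to determine the plans that his future selves will carry out, and then to choose the best of them. For stopping problems in continuous time, Huang and Nguyen-Huu \cite{HN} formulated these plans as equilibrium stopping regions, and Huang and Zhou \cite{HZ} solved the problem of choice. For a one-dimensional diffusion and a log sub-additive discount function, they proved under integrability conditions that the intersection $R^*$ of all closed equilibria is an {\it optimal equilibrium}: its value dominates every other equilibrium value at every state. Huang and Wang \cite{HW} obtained a multi-dimensional version. Under further assumptions, optimal equilibria also pass the local tests that define weak and strong equilibria \cite{BZZ,BWZ-eq}.

An optimal equilibrium nevertheless rests on confidence, since each self waits because he expects later selves to wait. Suppose that the opportunity to stop may expire at some remote time. This has a negligible effect on the payoff of any fixed plan. But selves who see the expiry approaching may give up waiting. Selves who are a little further from it then have less to wait for, and the effect may spread. It is known that the optimal equilibrium value can be discontinuous in the model, and that continuity is restored if $\eps$-equilibria are admitted \cite{BWZ-stab,BWZ-disc,BWZ-tree}. Those results do not say how much of the value survives among exact equilibria, or whether some equilibrium is best among those that survive.

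This paper answers both questions for expiries of the following kind. The agent observes an independent reversible diffusion $Y$, called the {\it signal}, and must stop no later than its lifetime $\zeta$. The basic example is a Brownian motion in a large ball. The expiry is remote if $\E[e^{-\zeta}]$ is small when $Y$ starts from its reversible law. An equilibrium is {\it robust} if, along every sequence of increasingly remote expiries, there are equilibria that asymptotically deliver at least its value (Definition~\ref{def:robust}).

Let the state process be a reversible diffusion with generator $L$ and reversible measure $m$, let $f$ be the payoff, and let
\[
\delta(t)=pe^{-r_1t}+(1-p)e^{-r_2t},\qquad r_0:=-\delta'(0).
\]
On functions $V\ge f$ in the domain of $L$, consider the energy
\begin{equation}\label{Phi}
\Phi(V):=\int (r_1V-LV)(r_2V-LV)\,dm+\int_{\{V>f\}}\big[(r_0f-Lf)^+\big]^2\,dm .
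\end{equation}
Our main result, Theorem~\ref{thm:main}, states that under Assumption~\ref{ass} the energy has a least minimizer $V^\dagger$, that $R^\dagger:=\{V^\dagger=f\}$ is an equilibrium with value $V^\dagger$, and that
\[
\text{an equilibrium is robust}\quad\iff\quad\text{its value is at most $V^\dagger$ everywhere.}
\]
Thus the uniform dominance found in \cite{HZ} persists within the class of robust equilibria, and the dominant equilibrium is found by solving one minimization problem. The bound is attained by a Brownian signal in dimension four or more. The minimizer is unique for all but countably many $p$ (Proposition~\ref{prop:generic}), and in that case a one-dimensional Brownian signal suffices (Theorem~\ref{thm:brownian}).

The characterization depends on three conditions. First, the state process is reversible and elliptic. This covers one-dimensional diffusions with locally Lipschitz coefficients and positive volatility, as well as nondegenerate multi-asset Black--Scholes models. Second, the discount function has two rates. It is the expected discount factor of the stochastic quasi-hyperbolic model \cite{HL,GW}, and it is what makes an energy available. We have no corresponding formula for other discount functions. Third, $f$ is locally $C^{1,1}$, with $f$ and $Lf$ bounded and square integrable, so payoffs with kinks are not covered.

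The loss of value is not confined to two rates. Theorem~\ref{thm:collapse} treats every non-exponential weighted discount function \cite{EWZ} whose rates have a finite second moment. It produces one-dimensional problems in which $R^*$ yields an arbitrarily large multiple of the immediate payoff, while under any Brownian expiry, however remote, no equilibrium yields more than the immediate payoff. On the other hand, Section~\ref{sec:bm} shows that robustness need not select the worst equilibrium with smooth fit.

Several of our ideas come from elsewhere. The notion of robustness is modeled on Kajii and Morris \cite{KM}. For static games, Ui \cite{Ui} proved that potential maximizers are robust, and selection by contagion appears in \cite{FP,FMP}. The energy \eqref{Phi} is of the biharmonic Alt--Caffarelli type introduced in \cite{DKV}. We treat its minimization as optimal control of an obstacle problem, in the spirit of Mignot \cite{Mignot}. Writing an equilibrium value as the value of an exponentially discounted problem with a compensating running reward, and iterating monotonically, is also the approach of Wang and Zhou \cite{WZ}. Our upper bound adapts the identities of Pohozaev and Mitidieri \cite{Poh,Mit}, and is analogous to the area condition for semilinear equations in \cite{CS}. To our knowledge, the link between \eqref{Phi} and time-inconsistent stopping is new, as is the resulting selection theorem.

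Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:var} shows that minimizers of $\Phi$ are equilibrium values. Section~\ref{sec:main} proves the main result. Section~\ref{sec:unique} treats uniqueness and signals of low dimension, and Section~\ref{sec:examples} contains the examples.

\section{The Setup and Preliminaries}\label{sec:setup}

A {\it reversible diffusion} on an open subset of a Euclidean space is the diffusion with generator $\omega^{-1}\operatorname{div}(\omega\Sigma\nabla\,\cdot\,)$, run until it has left every compact subset. Here the function $\omega>0$ and the symmetric positive definite matrix $\Sigma$ are locally Lipschitz. Its reversible measure is $\omega(x)dx$. The following assumption is in force throughout, except in Theorem~\ref{thm:collapse}.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $X$ is a reversible diffusion on $\X\subseteq\R^d$ with infinite lifetime, generator $L$, and reversible measure $m$.
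\item[(ii)] $f\ge0$ is locally $C^{1,1}$, and $f,Lf\in L^\infty(m)\cap L^2(m)$.
\item[(iii)] $\delta(t)=pe^{-r_1t}+qe^{-r_2t}$, where $0<r_1<r_2$, $p\in(0,1)$ and $q=1-p$.
\end{itemize}
\end{assumption}

\subsection{Equilibria and Their Robustness}

For a Borel set $R\subseteq\X$, put $\rho_R:=\inf\{t>0:X_t\in R\}$ and
\[
J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})],\qquad V(x,R):=f(x)\vee J(x,R),
\]
where never stopping pays zero. We call $R$ an {\it equilibrium} if $J(\cdot,R)\ge f$ off $R$ and $J(\cdot,R)\le f$ on $R$. This is the fixed-point condition of \cite{HN,HZ}.

A {\it signal} is a reversible diffusion $Y$ on an open set $O\subseteq\R^k$, independent of $X$, whose reversible measure $\pi$ is a probability. Let $\zeta$ be its lifetime and set $\eps(Y):=\E^\pi[e^{-\zeta}]$. In the problem with signal $Y$, a policy is a Borel set $R\subseteq\X\times O$, the time $\rho_R$ refers to $(X,Y)$, and
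\[
J^Y(x,y,R):=\E^{x,y}[\delta(\rho_R\wedge\zeta)f(X_{\rho_R\wedge\zeta})].
\]
Equilibria and their values $V^Y$ are defined as before. Replacing a stopping time $\tau$ by $\tau\wedge\zeta$ changes its payoff by at most $\|f\|_\infty\E[\delta(\zeta)]$, so a remote expiry is irrelevant to an agent who can commit.

\begin{definition}\label{def:robust}
An equilibrium $R$ is robust if, for every sequence of signals $Y_n$ with $\eps(Y_n)\to0$, there are equilibria $R_n$ of the problems with signals $Y_n$ such that
\[
\big\|\big(V(\cdot,R)-V^{Y_n}(\cdot,\cdot,R_n)\big)^+\big\|_{L^2(m\otimes\pi_n)}\to0 .
\]
It is an optimal robust equilibrium if, in addition, $V(x,R)\ge V(x,T)$ for every $x\in\X$ and every robust equilibrium $T$.
\end{definition}

The {\it Brownian signal} of dimension $k$ and radius $N$ has generator $\Delta$ on the ball $B_N\subset\R^k$ centered at $0$, with uniform law $\pi_N$. We write $J^N$ and $V^N$ for the corresponding payoffs. By scaling, $\eps(Y)\to0$ as $N\to\infty$.

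\subsection{Analytic Tools}\label{sec:tools}

The pair $(X,Y)$ is itself a reversible diffusion, with measure $m\otimes\pi$ and lifetime $\zeta$. The rest of this section, and all statements about the functional $I$ in Section~\ref{sec:var}, apply both to $X$ and to $(X,Y)$. We use the notation of $X$.

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. Let $\cE(u,v)=\int\nabla u\cdot\Sigma\nabla v\,dm$ be the Dirichlet form, whose domain $\F$ is the closure of $C_c^\infty$, and let $\cE_\alpha:=\cE+\alpha\ip{\cdot}{\cdot}$ for $\alpha>0$. Let $\D$ be the $L^2$-domain of $L$, and $\D_+$ its nonnegative cone.

We use three consequences of interior elliptic regularity \cite[Chapters 8 and 9]{GT}. A function $u\in\D$ lies in $W^{2,2}_{\rm loc}$, so its first and second derivatives vanish a.e.\ on $\{u=0\}$. Bounded sequences in $\D$ have a.e.\ convergent subsequences. If $u$ and $Lu$ are bounded, then $u$ has a $C^1$ version, with corresponding local gradient bounds.

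An {\it ideal} is a closed subspace $\cI\subseteq\F$ such that $u\in\cI$, $v\in\F$ and $|v|\le|u|$ imply $v\in\cI$. We need the ideals
\[
\F_R:=\{u\in\F:\tilde u=0\text{ quasi-everywhere on }R\},\qquad \K(\xi):=\{u\in\F:u\xi=0\text{ a.e.}\},
\]
where $\tilde u$ is a quasi-continuous version and $\xi\in L^2$. For a continuous linear functional $\mu$ on $\F$, let $G^\cI_\alpha\mu$ be the element of $\cI$ with $\cE_\alpha(G^\cI_\alpha\mu,v)=\mu(v)$ for all $v\in\cI$. Functions in $L^2$ are regarded as functionals. Testing with $(u-u')^+$ gives the comparison principle
\begin{equation}\label{comp}
u\in\cI,\quad 0\le u'\in\F,\quad \cE_\alpha(u-u',v)\le0\ \text{ for all }0\le v\in\cI\quad\Longrightarrow\quad u\le u'.
\end{equation}
In particular, for $\mu\ge0$, the function $G^\cI_\alpha\mu$ is nonnegative and is nondecreasing in both $\mu$ and $\cI$.

For bounded $h\in L^2$, the function $\E^{\cdot}\int_0^{\rho_R\wedge\zeta}e^{-\alpha t}h(X_t)dt$ is a version of $G_\alpha^{\F_R}h$; see \cite[Theorem 4.3.1]{FOT}. (Take $\zeta=\infty$ when there is no signal.) It is a difference of bounded $\alpha$-excessive functions. Such functions $u$, and bounded continuous ones, satisfy $P_tu\to u$ pointwise as $t\downarrow0$, where $P_t$ is the transition semigroup. Since $P_t$ has a density, {\it an a.e.\ inequality between linear combinations of such functions holds everywhere}.

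Finally, for $h\in L^2$, the {\it obstacle problem}
\begin{equation}\label{obstacle}
a\in\D_+,\qquad \xi:=(\alpha-L)a-h\ge0,\qquad a\xi=0
\end{equation}
has a unique solution, with $\|a\|\le\|h\|/\alpha$, and $a$ is nondecreasing in $h$. This is classical \cite{BS}. Membership in $\D$ follows by penalization: testing $(\alpha-L)a_n=h+na_n^-$ with $a_n^-$ gives $\|na_n^-\|\le\|h\|$. Since $La=0$ a.e.\ on $\{a=0\}$, we have $\xi=h^-1_{\{a=0\}}$. Hence $\xi$ is nonincreasing in $h$.

\subsection{A Linear System for the Payoff}

Set
\[
\lambda:=r_2-r_1,\quad r_0:=r_1+q\lambda,\quad r_*:=r_1+p\lambda,\quad \bar r:=\tfrac12(r_1+r_2),\quad c:=\sqrt{pq}\,\lambda,\quad\theta:=r_*-r_0 .
\]
Then $r_0+r_*=2\bar r$, $r_0r_*-c^2=r_1r_2$ and $\theta^2+4c^2=\lambda^2$. Put $A_0:=r_0-L$ and $A_*:=r_*-L$.

By {\it data} we mean a pair $(g,\mu)$, where $g\in L^2$ and $\mu$ is a nonnegative continuous linear functional on $\F$. The {\it payoff data} are $g=r_0f-Lf$ and $\mu=cf$. When there is a signal, these are regarded as functions of $(x,y)$ that do not depend on $y$. Given data and an ideal $\cI$, consider the following system for $U=(a,z)\in\cI^2$:
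\begin{equation}\label{system}
\cE_{r_0}(a,v)=\ip{cz-g}{v},\qquad \cE_{r_*}(z,v)=c\ip av+\mu(v),\qquad v\in\cI .
\end{equation}
The associated bilinear form is
\[
\B(U,U'):=\cE_{r_0}(a,a')+\cE_{r_*}(z,z')-c\ip a{z'}-c\ip z{a'} .
\]
It is coercive because $c^2<r_0r_*$, so \eqref{system} has a unique solution. With positive parts taken componentwise,
\begin{equation}\label{coop}
\B(U,U^+)\ge\B(U^+,U^+).
\end{equation}
In the variables $w_1:=a+\sqrt{q/p}\,z$ and $w_2:=a-\sqrt{p/q}\,z$, the system decouples:
\begin{equation}\label{diag}
w_1=G^\cI_{r_1}\big(-g+\sqrt{q/p}\,\mu\big),\qquad w_2=G^\cI_{r_2}\big(-g-\sqrt{p/q}\,\mu\big).
\end{equation}
For the payoff data, the two sources are $Lf-r_1f$ and $Lf-r_2f$. By Dynkin's formula, the solution on $\F_R$ is then
\begin{equation}\label{prob}
a=J(\cdot,R)-f,\qquad z=\sqrt{pq}\,\E^\cdot\big[(e^{-r_1\tau}-e^{-r_2\tau})f(X_\tau)\big],\qquad\tau=\rho_R\wedge\zeta .
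\end{equation}

\begin{definition}
Fix data $(g,\mu)$. An ideal is sustainable if the solution of \eqref{system} on it satisfies $a,z\ge0$. A regular solution is a triple $(a,z,\xi)$ of nonnegative functions such that $a\in\D$, $A_0a+g=cz+\xi$, and $(a,z)$ is the solution of \eqref{system} on $\K(\xi)$.
\end{definition}

By \eqref{prob}, if $J(\cdot,R)\ge f$ off $R$, then $\F_R$ is sustainable for the payoff data. In a regular solution $a\xi=z\xi=0$, and the requirement $a\in\D$ expresses smooth fit.

\section{The Variational Principle}\label{sec:var}

For data $(g,\mu)$ and $a\in\D_+$, define
\begin{equation}\label{I}
I(a):=\ip{A_0a}{A_*a}-c^2\|a\|^2+2\ip g{A_*a}-2c\mu(a)+\int_{\{a>0\}}(g^+)^2dm .
\end{equation}
The first two terms add up to $Q(a):=\ip{(r_1-L)a}{(r_2-L)a}$. In the problem without a signal, $f\in\D$ by Dynkin's formula, and for the payoff data
\[
I(a)=\Phi(f+a)-\Phi(f).
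\]

\begin{lemma}\label{lem:compact}
Every minimizing sequence of $I$ in $\D_+$ has a subsequence that converges in $\D$ to a minimizer.
\end{lemma}

\begin{proof}
The form $Q$ is the square of an equivalent Hilbert norm on $\D$, so the sequence is bounded. Pass to a subsequence that converges weakly in $\D$ and a.e. The linear terms of $I$ converge. Both $Q$ and, by Fatou's lemma, the last term of \eqref{I} are lower semicontinuous along the subsequence. Hence the limit is a minimizer and each of these two terms converges. Convergence of $Q$ gives strong convergence.
\end{proof}

The first variation of $I$ becomes accessible once $I$ is viewed as the cost of controlling an obstacle problem. Put
\[
H(a):=\theta\big[\cE_{r_0}(a,a)+2\ip ga\big]-c^2\|a\|^2-2c\mu(a).
\]
Suppose that $a\in\D_+$ and $A_0a+g=s+\xi$, where $s,\xi\in L^2$, $\xi\ge0$ and $a\xi=0$. Since $A_0a=0$ a.e.\ on $\{a=0\}$, expanding \eqref{I} gives
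\begin{equation}\label{control}
I(a)+\|g^-\|^2=\int_{\{a>0\}}s^2dm+\int_{\{a=0\}}(g^-)^2dm+H(a)\le\|s\|^2+H(a).
\end{equation}
The inequality holds because $s\le g$ on $\{a=0\}$. It is an equality if $\xi=g^+1_{\{a=0\}}$.

\begin{proposition}\label{prop:EL}
Let $a$ minimize $I$ on $\D_+$. Put $\xi:=g^+1_{\{a=0\}}$ and $z:=(A_0a+g-\xi)/c$. Then $(a,z)$ solves \eqref{system} on every ideal $\cI$ with $a\in\cI\subseteq\K(\xi)$. In particular, $(a,z,\xi)$ is a regular solution.
\end{proposition}

\begin{proof}
Write $s:=cz$, and fix $\varphi\in L^2$ and $t>0$. Let $(a_t,\xi_t)$ solve \eqref{obstacle} with $\alpha=r_*$ and $h=A_*a-\xi+t\varphi$. The difference $e:=a_t-a$ satisfies $A_*e=t\varphi+\xi_t-\xi$. Testing with $e$ gives
\[
\cE_{r_*}(e,e)+\ip\xi{a_t}+\ip{\xi_t}a=t\ip\varphi e .
\]
The three terms on the left are nonnegative. Thus $\cE_{r_*}(e,e)$ and $\ip\xi e=\ip\xi{a_t}$ are $O(t^2)$.

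We have $A_0a_t+g=(s+t\varphi-\theta e)+\xi_t$, and
\begin{align*}
\|s+t\varphi-\theta e\|^2-\|s\|^2&=2t\ip s\varphi-2\theta\ip se+O(t^2),\\
H(a_t)-H(a)&=2\theta\ip{s+\xi}e-2c\,(ca+\mu)(e)+O(t^2).
\end{align*}
Apply \eqref{control} to $a_t$, and with equality to $a$. Minimality yields
\begin{equation}\label{first}
0\le t\ip s\varphi-c\,(ca+\mu)(e)+O(t^2).
\end{equation}

The function $u:=a+tG^\cI_{r_*}\varphi$ belongs to $\cI$. For $0\le v\in\cI$ we have $\cE_{r_*}(u-a_t,v)=-\ip{\xi_t}v\le0$. By \eqref{comp}, $e\ge tG^\cI_{r_*}\varphi$. Since $ca+\mu\ge0$, dividing \eqref{first} by $t$ and letting $t\downarrow0$ gives
\[
\ip s\varphi\ge c\,(ca+\mu)(G^\cI_{r_*}\varphi)=c\ip{G^\cI_{r_*}(ca+\mu)}\varphi .
\]
As $\varphi$ is arbitrary, $z=G^\cI_{r_*}(ca+\mu)\ge0$. This is the second equation of \eqref{system}. The first holds by the definition of $z$.
\end{proof}

\begin{corollary}\label{cor:eq}
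With or without a signal, let $a$ minimize $I$ for the payoff data. Then $a$ has a $C^1$ version, and the closed set $\{a=0\}$ is an equilibrium with value $f+a$. Moreover, $a$ and $La$ are bounded by a constant that does not depend on the signal.
\end{corollary}

\begin{proof}
Let $R$ be the zero set of a quasi-continuous Borel version of $a$. Then $a\in\F_R\subseteq\K(\xi)$, so $(a,z)$ is given a.e.\ by \eqref{prob}. Thus $0\le a,z\le\|f\|_\infty$, and $A_0a=cz+\xi-g$ is bounded. Hence $a$ has a $C^1$ version. Repeating the argument with this version gives $J(\cdot,\{a=0\})=f+a$ a.e., and therefore everywhere.
\end{proof}

The energy of a minimizer can be computed from the two exponentially discounted payoffs. We use this in Section~\ref{sec:examples}.

\begin{lemma}\label{lem:Pi}
For a regular solution, put $\Pi:=p^2\cE_{r_1}(w_1,w_1)-q^2\cE_{r_2}(w_2,w_2)$. Then $I(a)+\|g^-\|^2\le-\lambda\Pi$. Equality holds for the solutions in Proposition~\ref{prop:EL}.
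\end{lemma}

\begin{proof}
By \eqref{diag}, $-\lambda\Pi=\theta\ip ga+c\ip gz-c\mu(a)$. Test the first equation of \eqref{system} with $z$ and the second with $a$, and subtract:
\[
\theta\ip az=c\|a\|^2+\mu(a)-c\|z\|^2+\ip gz .
\]
Together with $\cE_{r_0}(a,a)=\ip{cz-g}a$, this gives $\|cz\|^2+H(a)=-\lambda\Pi$. Now apply \eqref{control}.
\end{proof}

\section{Existence of an Optimal Robust Equilibrium}\label{sec:main}

From now on $L$, $\F$, $\D$ and $I$ refer to $X$, and hats denote the corresponding objects for $(X,Y)$. Norms of functions of $(x,y)$ are taken in $L^2(m\otimes\pi)$, and $a^y:=a(\cdot,y)$. Data $(g,\mu)$ on $\X$ are lifted to $\X\times O$ as $g(x)$ and $v\mapsto\int\mu(v^y)\pi(dy)$.

The generator $\hat L=L+L_Y$ is a sum of commuting nonpositive self-adjoint operators. Its domain $\hat\D$ is therefore the intersection of their domains, and $\ip{La}{L_Ya}\ge0$ on $\hat\D$. Expanding \eqref{I} gives
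\begin{equation}\label{split}
\hat I(a)=\int I(a^y)\,\pi(dy)+\|L_Ya\|^2+2\ip{-L_Ya}{(\bar r-L)a+g},\qquad a\in\hat\D_+ .
\end{equation}
Let $\M$ be the set of minimizers of $I$ for the payoff data.

\subsection{Values That Survive Every Signal}

\begin{proposition}\label{prop:lower}
There is a constant $C$, independent of the signal, such that every minimizer $a$ of $\hat I$ for the payoff data satisfies
\[
\int\big(I(a^y)-\min I\big)\,\pi(dy)\le C\sqrt{\eps(Y)} .
\]
Consequently, as $\eps(Y)\to0$, the $L^2(m)$-distance from $a^y$ to $\M$ tends to zero in $\pi$-probability.
\end{proposition}

\begin{proof}
Write $\eps=\eps(Y)$ and $\chi(y):=1-\E^y[e^{-\zeta}]=(1-L_Y)^{-1}1$. Then
\begin{equation}\label{chi}
0\le\chi\le1,\qquad -L_Y\chi=1-\chi,\qquad\|1-\chi\|_{L^2(\pi)}\le\sqrt\eps .
\end{equation}
Take $a_\circ\in\M$. The functions $a_\circ\chi$ and $\hat L(a_\circ\chi)$ differ from $a_\circ$ and $La_\circ$ by $O(\sqrt\eps)$ in norm, and $a_\circ\chi$ vanishes wherever $a_\circ$ does. Hence
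\[
\hat I(a)\le\hat I(a_\circ\chi)\le\min I+C\sqrt\eps .
\]
Next, $\hat I(a)\le\hat I(0)=0$ and $\hat Q(a)\ge\|(r_1-\hat L)a\|^2$. These bound $\|a\|$ and $\|L_Ya\|$ independently of $Y$. By \eqref{chi},
\[
|\ip{-L_Ya}g|=|\ip{a-L_Ya}{g(1-\chi)}|\le C\sqrt\eps .
\]
The remaining terms of \eqref{split} that involve $L_Y$ are nonnegative. This proves the estimate. The last assertion follows from Lemma~\ref{lem:compact} and Markov's inequality.
\end{proof}

\subsection{Values That a Brownian Signal Destroys}

An arbitrary equilibrium need not satisfy smooth fit. The next lemma bounds it by a regular solution. It holds for any reversible diffusion, and we state it without hats.

\begin{lemma}\label{lem:greatest}
For any data there is a regular solution $(a^*,z^*,\xi^*)$ such that the solution of \eqref{system} on every sustainable ideal satisfies $a\le a^*$ and $z\le z^*$.
\end{lemma}

\begin{proof}
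For $0\le z\in L^2$, let $(S(z),\xi(z))$ solve \eqref{obstacle} with $\alpha=r_0$ and $h=cz-g$. Put
\[
\Psi(z):=G_{r_*}^{\K(\xi(z))}\big(cS(z)+\mu\big)\ge0 .
\]
Both $S(z)$ and $\K(\xi(z))$ increase with $z$, so $\Psi$ is nondecreasing. Also $\|\Psi(z)\|\le C+\frac{c^2}{r_0r_*}\|z\|$. The set $\{z\ge0:z\le\Psi(z)\}$ therefore contains $0$, is closed under maxima, is mapped into itself by $\Psi$, and is bounded in $L^2$. Its essential supremum $z^*$ is a fixed point of $\Psi$. Thus $(S(z^*),z^*,\xi(z^*))$ is a regular solution.

Let $\cI$ be sustainable, with solution $(a,z)$. Put $\xi:=\xi(z)$ and $u:=G^\cI_{r_0}\xi\ge0$. Then $\cE_{r_0}(a+u-S(z),v)=0$ for $v\in\cI$, so $a+u\le S(z)$ by \eqref{comp}. Since $a\ge0$,
\[
\cE_{r_0}(u,u)=\ip\xi u\le\ip\xi{S(z)}=0 .
\]
Hence $\ip\xi{|v|}=0$ for every $v\in\cI$, that is, $\cI\subseteq\K(\xi)$. It follows that $\Psi(z)\ge G^\cI_{r_*}(ca+\mu)=z$. Therefore $z\le z^*$ and $a\le S(z)\le S(z^*)$.
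\end{proof}

We call this the {\it greatest regular solution}. In the rest of this subsection the signal is Brownian, and $\Delta$ acts on $y$. Let
\[
\cG:=L^2(B_N;\F)\cap H^1(B_N;L^2(m)).
\]
The form $\hat\cE$ extends to $\cG$ by its integral formula, and $\hat\F$ consists of the elements of $\cG$ with zero trace on $\partial B_N$. An element of $\cG$ that is dominated in absolute value by an element of $\hat\F$ belongs to $\hat\F$.

The key estimate is a Pohozaev inequality. Its proof requires no regularity of the free boundary.

\begin{lemma}\label{lem:poh}
Let $(g,\mu)$ be data on $\X$ with $g\ge0$, and let $(a,z,\xi)$ be a regular solution on $\X\times B_N$ for the lifted data. Put $T:=\ip{-\Delta a}{(\bar r-L)a+g}$. Then $T\ge\bar r\|\nabla_ya\|^2$, and
\begin{equation}\label{poh}
k\int I(a^y)\,\pi_N(dy)+(2k-4)\,T+(k-4)\|\Delta a\|^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
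Let $\Lambda:=y\cdot\nabla_y$. Since $a\in\hat\D$, we have $a\in H^2(B_N;L^2(m))\cap H^1_0(B_N;\F)$, and so $\Lambda a\in\cG$. As $a\ge0$, its outward normal derivative on $\partial B_N$ is nonpositive. Thus $(\Lambda a)^+\in\hat\F$, and $\int_{B_N}\Delta a\,dy\le0$ for a.e.\ $x$. The latter fact gives $\ip{-\Delta a}g\ge0$, and the bound on $T$ follows.

{\bf Step 1: a change of unknown.} Put
\[
b:=\theta a+2cz,\qquad \nu:=2c\mu-\theta g,\qquad \bar A:=\bar r-\hat L .
\]
Because $g,\mu\ge0$, formula \eqref{diag} gives $w_2\le0$. Hence $2cz\ge2q\lambda a$, and $b\ge\lambda a\ge0$. The equations for a regular solution become
\begin{align}
\bar Aa&=\tfrac12b-g+\xi,\label{eqa}\\
\hat\cE_{\bar r}(b,v)&=\tfrac{\lambda^2}2\ip av+\nu(v),\qquad v\in\K(\xi).\label{eqb}
\end{align}
Up to null sets, $\{\xi>0\}\subseteq\{b=0\}\subseteq\{a=0\}$. By \eqref{I} and \eqref{eqa},
\begin{equation}\label{Ib}
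\hat I(a)=\int_{\{a>0\}}(\bar Aa+g)^2\,d(m\otimes\pi_N)-\tfrac{\lambda^2}4\|a\|^2-\nu(a)\le\tfrac14\|b\|^2-\tfrac{\lambda^2}4\|a\|^2-\nu(a).
\end{equation}

{\bf Step 2: testing with dilations.} We use $\int\Lambda u\,dy=-k\int u\,dy$ for $u\in W^{1,1}_0(B_N)$. Since $\xi b=\xi\Lambda b=0$, equation \eqref{eqa} gives
\begin{equation}\label{testa}
\ip{\bar Aa}b=\tfrac12\|b\|^2-\ip gb,\qquad\ip{\bar Aa}{\Lambda b}=-k\big(\tfrac14\|b\|^2-\ip gb\big).
\end{equation}

The function $\Lambda a$ vanishes a.e.\ on $\{a=0\}$, so $(\Lambda a)^+$ is admissible in \eqref{eqb}. The function $v:=(\Lambda a)^-$ may have nonzero trace, but $v_n:=v\wedge nb$ is admissible, and $v_n\uparrow v$. On $\{v\ge nb\}$ the integrand of $\hat\cE(b,v_n)$ is nonnegative. On $\{v<nb\}$ it equals the integrand of $\hat\cE(b,v)$. The sets $\{v<nb\}$ increase to $\{b>0\}$, off which $\nabla b=0$ a.e. Hence $\liminf_n\hat\cE(b,v_n)\ge\hat\cE(b,v)$. Since also $\mu(v_n)\le\mu(v)$, equation \eqref{eqb} holds for $v$ with ``$\le$'' in place of ``$=$''. Subtracting, we obtain
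\begin{equation}\label{testb}
\hat\cE_{\bar r}(b,\Lambda a)\ge\tfrac{\lambda^2}2\ip a{\Lambda a}+\nu(\Lambda a)=-k\big(\tfrac{\lambda^2}4\|a\|^2+\nu(a)\big).
\end{equation}

{\bf Step 3: conclusion.} For every $a\in\hat\D$ and $b\in\hat\F$,
\[
\ip{\bar Aa}{\Lambda b}+\hat\cE_{\bar r}(b,\Lambda a)=-k\ip{\bar Aa}b-2\ip{\Delta a}b .
\]
Indeed, for $b=u(x)\varphi(y)$ with $u\in\F$ and $\varphi\in C_c^\infty(B_N)$, this follows from integration by parts in $y$. Such products span a dense subspace of $\hat\F$, and both sides are continuous in $b$. Inserting \eqref{testa} and \eqref{testb}, and using \eqref{Ib}, we find
\[
k\hat I(a)\le2\ip{-\Delta a}b=4T+4\|\Delta a\|^2 .
\]
The equality holds because $b=2(\bar Aa+g)$ on $\{a>0\}$ and $\Delta a=0$ a.e.\ elsewhere. Now \eqref{split} gives \eqref{poh}.
\end{proof}

We apply this lemma to the excess of an equilibrium value over a minimizer. Fix $a_\circ\in\M$, with the regular solution $(a_\circ,z_\circ,\xi_\circ)$ of Proposition~\ref{prop:EL}. Define the {\it reduced data}
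\[
g_\circ:=\xi_\circ,\qquad\mu_\circ(v):=c\ip{f+a_\circ}v-\cE_{r_*}(z_\circ,v).
\]
Both vanish on $\K(\xi_\circ)$, and $g_\circ\ge0$. To see that $\mu_\circ\ge0$, let $0\le v\in\F$, and let $v'$ be its $\cE_{r_*}$-projection onto $\K(\xi_\circ)$. Then $v'\le v$ by \eqref{comp}, so $\mu_\circ(v)=c\ip{f+a_\circ}{v-v'}\ge0$.

Let $I_\circ$ be the functional \eqref{I} for the reduced data. Expanding, and using $A_0a_\circ+g=cz_\circ+\xi_\circ$ and $\xi_\circ=g^+1_{\{a_\circ=0\}}$, we get
\begin{equation}\label{reduced}
I_\circ(a)=I(a_\circ+a)-I(a_\circ)\ge0,\qquad a\in\D_+ .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $(a_N,z_N,\xi_N)$ be the greatest regular solution on $\X\times B_N$ for the reduced data. If a Borel set $R\subseteq\X\times B_N$ satisfies $J^N(\cdot,\cdot,R)\ge f$ off $R$, then
\[
J^N(\cdot,\cdot,R)\le f+a_\circ+a_N\quad\text{a.e.}
\]
If $k\ge4$, then $a_N=0$.
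\end{proposition}

\begin{proof}
On $\cI:=\hat\F_R$, let $U$ solve \eqref{system} for the payoff data, and let $U'$ solve it for the reduced data. By hypothesis $U\ge0$. Regard $U_\circ:=(a_\circ,z_\circ)$ as an element of $\cG^2$. By the definition of the reduced data,
\[
\hat\B(U-U_\circ-U',W)=0\qquad\text{for all }W\in\cI^2 .
\]
Since $U_\circ\ge0$, the pair $(U-U_\circ-U')^+$ is dominated by $|U-U'|$ and so belongs to $\cI^2$. By \eqref{coop}, which also holds on $\cG^2$, we get $U\le U_\circ+U'$.

It follows that $(U')^-\le U_\circ$. Almost every slice of $(U')^-$ thus lies in $\K(\xi_\circ)^2$, where the reduced data vanish. Hence $\hat\B(U',(U')^-)=0$, and \eqref{coop} gives $U'\ge0$. So $\cI$ is sustainable for the reduced data, and $U'\le(a_N,z_N)$ by Lemma~\ref{lem:greatest}. In view of \eqref{prob}, this proves the first claim.

If $k\ge4$, then by \eqref{reduced} all three terms in \eqref{poh} are nonnegative. Therefore $T=0$ and $\nabla_ya_N=0$. Since $a_N$ has zero trace, $a_N=0$.
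\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and consider $\Phi$ in \eqref{Phi} on $\{V\in\D:V\ge f\}$.
\begin{itemize}
\item[(i)] $\Phi$ attains its minimum. Every minimizer $V$ is $C^1$ and is the value of the closed equilibrium $\{V=f\}$. There is a pointwise least minimizer $V^\dagger$.
\item[(ii)] An equilibrium $R$ is robust if and only if $V(x,R)\le V^\dagger(x)$ for all $x\in\X$.
\end{itemize}
In particular, $R^\dagger:=\{V^\dagger=f\}$ is an optimal robust equilibrium.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:compact} and Corollary~\ref{cor:eq}, only the existence of a least minimizer remains to be shown. Take the Brownian signal with $k=4$ and radius $n$, and let $u_n$ minimize $\hat I$ for the payoff data. Then $f+u_n$ is a continuous equilibrium value. By Proposition~\ref{prop:upper}, $u_n^y\le a_\circ$ for every $y$ and every $a_\circ\in\M$. By Proposition~\ref{prop:lower}, there are points $y_n$ such that $(u_n^{y_n})$ is a minimizing sequence for $I$. A subsequence converges to some $a^\dagger\in\M$, which lies below every element of $\M$. Put $V^\dagger:=f+a^\dagger$.

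(ii) Suppose that $V(\cdot,R)\le V^\dagger$ and $\eps(Y_n)\to0$. Let $u_n$ minimize $\hat I$ for the signal $Y_n$. By Corollary~\ref{cor:eq}, $R_n:=\{u_n=0\}$ is an equilibrium with value $f+u_n$. Since $a^\dagger$ is the least element of $\M$ and $u_n\ge0$,
\[
\big\|(V(\cdot,R)-f-u_n^y)^+\big\|_{L^2(m)}\le\|a^\dagger\|\wedge\operatorname{dist}(u_n^y,\M).
\]
The right side is bounded, and tends to zero in $\pi_n$-probability by Proposition~\ref{prop:lower}. Hence $R$ is robust.

Conversely, let $R$ be robust. For Brownian signals with $k=4$, every equilibrium value is at most $V^\dagger$ by Proposition~\ref{prop:upper}. Thus $V(\cdot,R)\le V^\dagger$ a.e. By Section~\ref{sec:tools}, $J(\cdot,R)\le V^\dagger$ everywhere, and the claim follows since $f\le V^\dagger$.
\end{proof}

\begin{corollary}
Let $\X$ be an interval. The optimal equilibrium $R^*$ of \cite{HZ} is robust if and only if $V(\cdot,R^*)$ is the only minimizer of $\Phi$.
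\end{corollary}

\begin{proof}
Every minimizer is an equilibrium value, and so lies between $V^\dagger$ and $V(\cdot,R^*)$. Apply Theorem~\ref{thm:main} (ii).
\end{proof}

\begin{remark}
If the payoff data admit only one regular solution, then Lemma~\ref{lem:greatest} shows that every equilibrium value is at most $V^\dagger$, so every equilibrium is robust. Robustness is therefore a restriction only when there are several solutions with smooth fit.
\end{remark}

\section{Uniqueness and Signals of Low Dimension}\label{sec:unique}

The proof of Theorem~\ref{thm:main} used four-dimensional signals. We now show that this is needed only to break ties between minimizers, and that ties are exceptional.

\begin{proposition}\label{prop:generic}
Fix $X$, $f$, $r_1$ and $r_2$. For all but countably many $p\in(0,1)$, the minimizer of $\Phi$ is unique.
\end{proposition}

\begin{proof}
The energy depends on $p$ only through $r_0$. For fixed $V$,
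\[
\partial_{r_0}\Phi(V)=2\int_{\{V>f\}}g^+f\,dm,\qquad g=r_0f-Lf,
\]
and this derivative is Lipschitz in $r_0$ with constant $2\|f\|^2$. Thus $\min\Phi-\|f\|^2r_0^2$ is concave in $r_0$, and $\min\Phi$ is differentiable off a countable set.

At a point of differentiability, all minimizers $V$ have the same $\partial_{r_0}\Phi(V)$. Since $V\ge V^\dagger$, it follows that $g^+f=0$ a.e.\ on $\{V>f=V^\dagger\}$. Also $g=0$ a.e.\ on $\{f=0\}$. Hence $g^+1_{\{V=f\}}=g^+1_{\{V^\dagger=f\}}$ a.e. By Proposition~\ref{prop:EL}, $V-f$ and $V^\dagger-f$ come from solutions of \eqref{system} on the same ideal, so they coincide.
\end{proof}

\begin{theorem}\label{thm:brownian}
Suppose Assumption~\ref{ass} holds. Let $k\ge4$, or let $k\ge1$ and suppose that $\Phi$ has a unique minimizer. For the Brownian signal of dimension $k$, the following hold.
\begin{itemize}
\item[(i)] For every $N$ and every Borel set $R$ with $J^N(\cdot,\cdot,R)\ge f$ off $R$, we have $V^N(x,y,R)\le V^\dagger(x)$ for all $(x,y)$.
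\item[(ii)] Locally uniformly in $x\in\X$,
\[
\lim_{N\to\infty}\ \sup\{V^N(x,0,R):R\text{ is an equilibrium}\}=V^\dagger(x).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use Proposition~\ref{prop:upper} with $a_\circ=a^\dagger$. It suffices to prove that $a_N=0$ when the minimizer is unique. Put
\[
e_N:=g_\circ-\xi_N=g_\circ-(g_\circ-cz_N)^+1_{\{a_N=0\}}\in[0,g_\circ].
\]
Let $h_N$ denote any one of $a_N$, $z_N$, $e_N$, extended by zero to $\X\times\R^k$. By coercivity of $\hat\B$, the norms $\|h_N\|_{L^2(m\otimes\pi_N)}$ are bounded.

If $|y_0|+M\le N$, then $\K(\xi_M)$, translated by $y_0$, is a sustainable ideal on $\X\times B_N$. Lemma~\ref{lem:greatest} and the formula for $e_N$ give
\[
h_M(x,y-y_0)\le h_N(x,y)\quad\text{a.e.}
\]
Hence $h_N$ increases to a limit $h_\infty$ that is invariant under translations in $y$, and so depends only on $x$. Averaging over $y_0\in B_{N-M}$, we obtain for $1\le M<N$
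\[
\|h_N\|^2_{L^2(m\otimes\pi_N)}\ge\frac{|B_{N-M}|}{|B_N|}\,\frac1{|B_1|}\int_{B_1}\|h_M^y\|_{L^2(m)}^2\,dy .
\]
Let $N\to\infty$ and then $M\to\infty$. This shows that $h_\infty\in L^2(m)$ and $\liminf_N\|h_N\|\ge\|h_\infty\|$. As $0\le h_N\le h_\infty$, we conclude that $\|h_N-h_\infty\|_{L^2(m\otimes\pi_N)}\to0$.

Put $u:=cz_\infty-e_\infty$, and let $\chi_N$ be as in \eqref{chi}. Then
\[
(r_0-\hat L)a_N=cz_N-e_N=u\chi_N+o(1)\quad\text{in norm.}
\]
The operator $-\Delta(r_0-\hat L)^{-1}$ is a contraction. It maps $u\chi_N$ to $(r_0-\hat L)^{-1}(u(1-\chi_N))$, whose norm tends to zero. Therefore $\|\Delta a_N\|\to0$, while $\|(\bar r-L)a_N\|$ stays bounded. By \eqref{poh} and \eqref{reduced},
\[
\int I_\circ(a_N^y)\,\pi_N(dy)\to0 .
\]
We can thus choose $y_N$ so that $a^\dagger+a_N^{y_N}$ is a minimizing sequence for $I$ that converges in $L^2(m)$ to $a^\dagger+a_\infty$. By Lemma~\ref{lem:compact}, the limit is a minimizer. Uniqueness gives $a_\infty=0$, and so $a_N=0$ for every $N$.

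(ii) Let $u_N$ minimize $\hat I$ for the payoff data on $\X\times B_N$. By (i), $u_N\le a^\dagger$. Since $\pi_N(B_{N/2})=2^{-k}$, Proposition~\ref{prop:lower} provides $y_N\in B_{N/2}$ with $u_N^{y_N}\to a^\dagger$ in $L^2(m)$. By Corollary~\ref{cor:eq} and the interior gradient bounds, the convergence is locally uniform.

Translate the open set $\{u_N>0\}$ by $-y_N$, and let $R$ be its complement in $\X\times B_{2N}$. On the translated ball, $J^{2N}(x,y,R)=f(x)+u_N(x,y+y_N)$. Off that ball, $\rho_R=0$ a.s. Hence $R$ is an equilibrium with $V^{2N}(\cdot,0,R)=f+u_N^{y_N}$. Together with (i), this proves (ii).
\end{proof}

\begin{remark}
If $k\le3$ and there are several minimizers, the proof shows that all equilibrium values are bounded by the minimizer $V^\dagger+a_\infty$. We do not know whether they are bounded by $V^\dagger$ in this case. Theorem~\ref{thm:main} is not affected.
\end{remark}

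\section{Examples}\label{sec:examples}

The first example shows, for a Brownian state process, that both outcomes occur: the optimal equilibrium can fail to be robust, and waiting can be robust although immediate stopping satisfies smooth fit. The second shows that the loss can be arbitrarily large, also under hyperbolic discounting.

\subsection{An Area Rule for Brownian Motion}\label{sec:bm}

Let $L=\partial_x^2$ on $\R$. Put $\kappa_i:=\sqrt{r_i}$, and choose $\kappa$ with $p\kappa_1+q\kappa_2<\kappa<\sqrt{r_0}$. If the payoff equals $\cosh\kappa x$ on $[-\ell,\ell]$ and the agent continues on $(-\ell,\ell)$, then
\[
w_i(x)=\cosh\kappa\ell\,\frac{\cosh\kappa_ix}{\cosh\kappa_i\ell}-\cosh\kappa x,\qquad W_i(\ell):=-w_i'(\ell-)=\cosh\kappa\ell\,\big(\kappa\tanh\kappa\ell-\kappa_i\tanh\kappa_i\ell\big).
\]
Here $W_1>0>W_2$. Differentiation gives $\frac d{d\ell}\cE_{r_i}(w_i,w_i)=2W_i(\ell)^2$, so the expression $\Pi$ of Lemma~\ref{lem:Pi} equals
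\[
\Pi(\ell)=2\int_0^\ell(pW_1+qW_2)(pW_1-qW_2)(s)\,ds .
\]
The second factor is positive. The first is negative for small $s$ and tends to $+\infty$. By analyticity, there is an interval of $\ell$ on which $pW_1+qW_2>0>\Pi$. For large $\ell$, both $pW_1+qW_2$ and $\Pi$ are positive.

For $\eta>0$, let $f$ be an even positive payoff satisfying Assumption~\ref{ass} with the following properties. It equals $\cosh\kappa x$ on $[-\ell,\ell]$. It is concave on $[\ell,\ell+\eta]$, with $f'(\ell+\eta)=0$. It satisfies $f''\le r_1f$ beyond $\ell+\eta$. Then $g>0$ a.e., so $(0,0,g)$ is a regular solution. It corresponds to stopping immediately.

\begin{proposition}
Suppose $pW_1(\ell)+qW_2(\ell)>0$. Then $V(\cdot,R^*)>f$ on $(-\ell,\ell)$. For all sufficiently small $\eta$,
\begin{itemize}
\item[(i)] if $\Pi(\ell)<0$, then $R^*$ is not robust;
\item[(ii)] if $\Pi(\ell)>0$, then $V^\dagger\not\equiv f$.
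\end{itemize}
\end{proposition}

\begin{proof}
Let $a=pw_1+qw_2$ on $[0,\ell]$. The function $a''-\kappa^2a$ is a negative multiple of $\cosh\kappa_1x$ plus a positive multiple of $\cosh\kappa_2x$. It changes sign at most once, from negative to positive. The same holds for the derivative of $a'\cosh\kappa x-\kappa a\sinh\kappa x$. This last function vanishes at $0$ and is negative at $\ell$, so it is negative on $(0,\ell]$. Hence $a/\cosh\kappa x$ decreases strictly to zero. Thus $\R\setminus(-\ell,\ell)$ is an equilibrium whose value exceeds $f$ on $(-\ell,\ell)$.

Let $\bar f$ equal $f(\ell+\eta)$ for $|x|\le\ell+\eta$, and $f$ elsewhere. Since $(r_1-L)\bar f\ge0$, \eqref{comp} shows that every regular solution has $0\le w_1\le\bar f-f$. Therefore $a=z=0$ and $\xi=g>0$ for a.e.\ $|x|>\ell+\eta$. If in addition $a>0$ on $(-\ell,\ell)$, then
\[
H^1_0(-\ell,\ell)\subseteq\K(\xi)\subseteq H^1_0(-\ell-\eta,\ell+\eta).
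\]
Now $-w_i$ is the $\cE_{r_i}$-projection of $f$ onto the ideal, so $\cE_{r_i}(w_i,w_i)$ increases with the ideal. Its values for the two outer ideals have the same limit as $\eta\downarrow0$, because $f$ is uniformly Lipschitz on $[-\ell-\eta,\ell+\eta]$. Hence $\Pi\to\Pi(\ell)$, uniformly over such regular solutions.

In case (i), Lemma~\ref{lem:Pi} shows that a minimizer with $a>0$ on $(-\ell,\ell)$ would satisfy $I(a)>0=I(0)$. This is impossible, so $V^\dagger\ne V(\cdot,R^*)$. In case (ii), the greatest regular solution is positive on $(-\ell,\ell)$ and has $I(a)<0$. So $f$ does not minimize $\Phi$.
\end{proof}

\subsection{Collapse of the Optimal Equilibrium}

We begin with a criterion under which no gain from waiting is robust. Put
\[
\gamma^\dagger:=\frac{p\sqrt{r_1}+q\sqrt{r_2}}{p/\sqrt{r_1}+q/\sqrt{r_2}}\in(r_1,r_0).
\]

\begin{lemma}\label{lem:collapse}
If $Lf\le\gamma f$ for some $\gamma\in[r_1,\gamma^\dagger)$, then $f$ is the only minimizer of $\Phi$.
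\end{lemma}

\begin{proof}
Note that $g\ge0$. Let $(a,z,\xi)$ come from a minimizer, so that $\Pi\ge0$ by Lemma~\ref{lem:Pi}. Write $G_i:=G_{r_i}^{\K(\xi)}$ and $\beta_i:=\ip f{G_if}$. By \eqref{diag}, and since $w_1\ge0$ and $G_2f\ge0$,
\[
\cE_{r_1}(w_1,w_1)\le(\gamma-r_1)\cE_{r_1}(G_1f,w_1),\qquad(r_2-\gamma)\beta_2\le-\cE_{r_2}(w_2,G_2f).
\]
The Cauchy--Schwarz inequality gives
\[
\cE_{r_1}(w_1,w_1)\le(\gamma-r_1)^2\beta_1,\qquad\cE_{r_2}(w_2,w_2)\ge(r_2-\gamma)^2\beta_2 .
\]
Moreover, $r_i\beta_i=\sup_{v\in\K(\xi)}\{2\ip fv-\|v\|^2-\cE(v,v)/r_i\}$, so $r_1\beta_1\le r_2\beta_2$. Hence
\[
0\le\Pi\le r_2\beta_2\Big[\frac{p^2(\gamma-r_1)^2}{r_1}-\frac{q^2(r_2-\gamma)^2}{r_2}\Big].
\]
The bracket is negative because $\gamma<\gamma^\dagger$. Thus $\beta_2=\beta_1=0$, so $w_1=0$ and $a=0$.
\end{proof}

\begin{theorem}\label{thm:collapse}
Let $\delta(t)=\int e^{-rt}F(dr)$, where $F$ is a probability measure on $(0,\infty)$ with finite and positive variance. For every $K>1$ there are a diffusion on $\R$, with smooth bounded coefficients and volatility bounded away from zero, and a bounded positive continuous payoff $f$ such that
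\begin{itemize}
\item[(i)] the optimal equilibrium satisfies $V(0,R^*)>Kf(0)$;
\item[(ii)] for the Brownian signal of any dimension and any radius $N$, every equilibrium $R$ satisfies $V^N(x,y,R)=f(x)$ for all $(x,y)$.
\end{itemize}
\end{theorem}

Hyperbolic discounting corresponds to an exponential law $F$.

\begin{proof}
{\bf Step 1: a majorant with two rates.} Let $m_1,m_2$ be the first two moments of $F$, and $v:=m_2-m_1^2$. Put $\lambda:=m_2/m_1$, $q:=m_1^2/m_2$ and $p:=1-q$. The function $r\mapsto(1-e^{-rt})/r$ is convex. Jensen's inequality under $rF(dr)/m_1$ therefore gives $\delta(t)\le p+qe^{-\lambda t}$. For $\eta>0$, set $r_1:=\eta$ and $r_2:=\eta+\lambda$. Then
\[
\delta_\eta(t):=e^{-\eta t}\delta(t)\le\tilde\delta(t):=pe^{-r_1t}+qe^{-r_2t}.
\]
The rates of $\delta_\eta$ and those of $\tilde\delta$ both have mean $r_0=\eta+m_1$ and variance $v$. As $\eta\to\infty$,
\[
\gamma^\dagger=r_0\Big(1-\frac v{2r_0^2}+o(r_0^{-2})\Big),\qquad\int\frac{F(dr)}{r+\eta}=\frac1{r_0}+\frac1{r_0^2}\int\frac{(r-m_1)^2}{r+\eta}F(dr)=\frac1{r_0}\Big(1+\frac v{r_0^2}+o(r_0^{-2})\Big).
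\]
We can thus fix $\eta$ and $\gamma\in(r_1,\gamma^\dagger)$ such that $\vartheta:=\int\frac\gamma{r+\eta}F(dr)>1$. Fix an integer $n$ with $\vartheta^n>K$.

{\bf Step 2: a valuable equilibrium for $\delta_\eta$.} For an even speed measure $m$, let $\phi_\alpha$ be the even solution of $\phi''=\alpha\phi\,m$ with $\phi_\alpha(0)=1$. For the diffusion in natural scale, the payoff $\phi_\gamma$ and the discount $\delta_\eta$, waiting until the exit from $(-n,n)$ yields
\[
J(x)=\phi_\gamma(n)\int\frac{\phi_{r+\eta}(x)}{\phi_{r+\eta}(n)}F(dr),\qquad|x|\le n .
\]

First evaluate this formula when $m$ consists of a mass $2M$ at $0$ and a mass $M$ at each integer $j$ with $0<|j|<n$. Then $\phi_\alpha$ is affine between consecutive integers, with
\[
\phi_\alpha(1)=1+\alpha M,\qquad\phi_\alpha(j+1)=(2+\alpha M)\phi_\alpha(j)-\phi_\alpha(j-1)\quad(0<j<n).
\]
So $\phi_\alpha(j)\sim(\alpha M)^j$ as $M\to\infty$. By Fatou's lemma and Jensen's inequality,
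\[
\liminf_{M\to\infty}\frac{J(j)}{\phi_\gamma(j)}\ge\int\Big(\frac\gamma{r+\eta}\Big)^{n-j}F(dr)\ge\vartheta^{\,n-j},\qquad0\le j<n .
\]
Fix $M$ so large that $J(0)>K$ and $J>\phi_\gamma$ at $0,\dots,n-1$. The piecewise affine function $J-\phi_\gamma$ is then positive on $[0,n)$, and vanishes at $n$ with negative slope.

Now approximate this measure weakly on $[-n,n]$ by $\omega(x)dx$, where $\omega$ is smooth, even, positive, and equal to $1$ for $|x|\ge n+1$. By the equation
\[
\phi_\alpha(x)=1+\alpha\int_0^x(x-s)\phi_\alpha(s)\omega(s)\,ds,
\]
the functions $\phi_\alpha$ converge uniformly on $[0,n]$, and their derivatives converge uniformly on $[n-\frac12,n]$. The same holds for $J$ by dominated convergence, since $\phi_\alpha(x)/\phi_\alpha(n)\le1$ and $0\le\phi_\alpha'(x)/\phi_\alpha(n)\le\alpha\int_0^n\omega$ on $[0,n]$. We may therefore fix $\omega$ such that $J(0)>K$ and $J>\phi_\gamma$ on $(-n,n)$.

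Let $X$ have generator $L=\omega^{-1}\partial_x^2$. Extend $\phi_\gamma$ from $[-n,n]$ to an even positive $C^{1,1}$ function $f_0$ by attaching a concave piece and then, beyond $n+1$, a slowly decaying exponential tail. Then $Lf_0\le\gamma f_0$, and $(X,f_0,\tilde\delta)$ satisfies Assumption~\ref{ass}. For $(X,f_0,\delta_\eta)$, the set $\R\setminus(-n,n)$ is an equilibrium whose value at $0$ exceeds $Kf_0(0)$.

{\bf Step 3: the collapse.} Let $R$ be an equilibrium for $(X,f_0,\delta_\eta)$ with a Brownian signal. Write $J^N$ and $\tilde J^N$ for its payoffs under $\delta_\eta$ and $\tilde\delta$. Then $\tilde J^N\ge J^N\ge f_0$ off $R$. Lemma~\ref{lem:collapse} and Theorem~\ref{thm:brownian} (i) give $J^N\le\tilde J^N\le f_0$ everywhere.

{\bf Step 4: removing the factor $e^{-\eta t}$.} Let $\psi:=\phi_\eta\ge1$ and $f:=f_0/\psi$. Let $X^\psi$ be the Doob transform of $X$ with generator $\omega^{-1}(\partial_x^2+2(\psi'/\psi)\partial_x)$. Its coefficients are smooth and bounded. For every stopping time $\tau$ of the state and the signal,
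\[
\E^{x,y}\big[\delta(\tau)f(X^\psi_\tau)\big]=\psi(x)^{-1}\,\E^{x,y}\big[\delta_\eta(\tau)f_0(X_\tau)\big].
\]
Thus $(X^\psi,f,\delta)$ and $(X,f_0,\delta_\eta)$ have the same equilibria and the same ratios of value to payoff, with or without a signal. Steps 2 and 3 now give (i) and (ii).
\end{proof}

In these problems the effect of the expiry on the payoff of every fixed plan tends to zero as $N\to\infty$. Yet the best equilibrium value at the origin is $f(0)$ for every finite $N$, and exceeds $Kf(0)$ when there is no expiry.

\end{document}
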